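# Sample Complexity of Robust Reinforcement Learning with a Tiltable Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

With a generative model, the sample complexity of robust reinforcement learning under Kullback–Leibler (KL) uncertainty grows like $1/p$ and $e^\delta$, where $p$ is the smallest positive transition probability and $\delta$ is the uncertainty level. We show that both costs come from passive sampling. We let the learner reweight the next-state distribution by factors in $[1,W]$, while observing only the sampled state. For strong enough tilts, we learn an $\epsilon$-optimal robust policy from $\widetilde{\mathcal O}(SAH^4/\epsilon^2)$ samples, where $H=(1-\gamma)^{-1}$. This holds for every uncertainty set that obeys data processing, including all $f$-divergence balls. For $\epsilon\le1$ the bound improves to $\widetilde{\mathcal O}(SA(H^3+\kappa^2H^4)/\epsilon^2)$, where $\kappa$ is the squared Hellinger radius of the set. This rate is minimax optimal for $\chi^2$ sets, CVaR sets, and KL sets with $\delta\le\log H$. It needs no assumption on $p$, whereas an ordinary generative model then needs $\exp(\Omega(\delta H^2/\epsilon))$ samples under KL. For KL sets with given $p$, we also determine the minimax rate at every strength $W$, including the ordinary model $W=1$.

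## 1 Introduction

A policy trained in a simulator is rarely deployed under the same dynamics. Distributionally robust reinforcement learning (RL) guards against this by maximizing the worst-case value over an uncertainty set [2, 3]. A standard choice around each nominal transition distribution $P$ is
$$\mathcal U(P)=\{Q:\mathrm{KL}(Q\|P)\le\delta\}.$$

Wang, Deng, Bastian and Zou [1] give the best known bounds for this problem with a generative model. Their lower bounds contain the factors $1/p$ and $e^\delta$. Both arise because the adversary amplifies transitions that the simulator almost never shows. Robust RL is therefore most expensive on problems with rare failures, where it is most needed.

A common response is to bias the simulator toward the outcomes of interest [13, 14]. We formalize this as a *tilted generative model*. The learner supplies weights $w(s')\in[1,W]$ and receives a next state drawn with probability proportional to $P(s'|s,a)w(s')$. A black-box softmax sampler that accepts a logit bias has exactly this form. The learner sees neither the probabilities nor the normalizing constant.

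We ask how much of the statistical price of robustness remains under such access. Our contributions are as follows.

- **One algorithm for all divergences.** For any uncertainty set that obeys data processing, $\widetilde{\mathcal O}(SA(H^3+\kappa^2H^4)/\epsilon^2)$ tilted samples suffice when $\epsilon\le1$. Since $\kappa\le2$, robustness costs at most one factor of $H$ over standard RL, up to logarithms.
- **Matching lower bounds.** This rate is optimal for KL, $\chi^2$ and CVaR sets, even with adaptive tilts of unlimited strength. For small KL or $\chi^2$ radii, robustness is free up to $\delta\approx H^{-1/2}$. Without tilts it already has a price beyond $\delta\approx H^{-1}$.
- **An exponential separation.** For KL sets with no probability floor, polynomial sample complexity requires $\log W$ of order $\delta H^2/\epsilon$, up to an additive logarithm. That strength also suffices.
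- **The whole trade-off for KL.** With floor $p$ and $d=\min\{\delta,1\}$, under the conditions of Corollary 3.6, the minimax sample complexity is $\widetilde\Theta(SA\,\mathcal R_W/\epsilon^2)$, where
$$\mathcal R_W=H^3+d^2H^4+\frac1W\Big(de^\delta H^4+\frac{dH^3}{p}\Big).\tag{1}$$

| Uncertainty set | Ordinary generative model | Tilted model (matching bounds) |
|---|---|---|
| KL, floor $p$, $H^{-1}\le\delta\le1$ | at least $\delta H^4+\delta^2H^2/p$; at most $\sqrt\delta(H^4+H^3/p)$ [1] | $H^3+\delta^2H^4+\frac\delta W(H^4+H^3/p)$ |
| KL, floor $p$, $\delta\ge1$ | at least $e^\delta H^4+H^2/p$; at most $e^\delta H^4+H^3/p$ [1] | $H^4+\frac1W(e^\delta H^4+H^3/p)$ |
| KL, no floor | exponential in $\delta H^2/\epsilon$ (Theorem 3.5) | $H^3+d^2H^4$ |
| $\chi^2$, radius $\delta$ | at least $H^3+\delta H^4$ [6] | $H^3+d^2H^4$ |
| CVaR, level $\alpha$ | at least $(1-\gamma\alpha)H^4/\alpha$ [7] | $H^3+(1-\alpha)^2H^4$ |

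*Table 1: Rates in units of $SA/\epsilon^2$, omitting logarithms. The last three entries of the right column take $W=\infty$. Parameter ranges are given in Corollary 3.6.*

### 1.1 Related Work

**Standard RL.** The minimax rate with a generative model is $\widetilde\Theta(SAH^3/\epsilon^2)$ [10]. Our outer loop uses the monotone, error-halving value iteration of Sidford et al. [11] and the truncated updates of Jin et al. [12]. Lemma B.2 is a form of the total-variance argument of [10].

**Robust RL with a generative model.** KL sets are studied in [1, 4, 5, 8]. Those upper bounds depend on $p$ or on an instance-dependent dual parameter. For $\chi^2$ and CVaR sets, see [6, 7]. Li [9] gives single-stage bounds that do not depend on the nominal distribution. Our Lemma C.2 sharpens the variance transfer of [1], and our first hard instance is adapted from that paper.

**Biased simulators.** Frank, Mannor and Precup [13] alter the probability of rare events in a simulator. Gadot et al. [14] approximate the KL worst-case kernel by resampling next states. Tilting is the usual access model for estimating partition functions [16, 17], and bisection on a logit bias appears in [18]. Trees of estimated conditional probabilities come from distribution testing with conditional samples [15]. We know of no earlier minimax analysis of robust RL with tilted samples.

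## 2 Problem Formulation and Preliminaries

There are $S$ states, $A$ actions, known rewards $r\in[0,1]$, and a discount factor $\gamma\in[1/2,1)$. The nominal kernel $P^0$ is unknown, and $p_\wedge$ is its smallest positive entry.

An uncertainty family assigns to each distribution $P$ on $\mathcal S$ a compact set $\mathcal U(P)$ containing $P$. Write
$$\rho(P,V)=\min_{Q\in\mathcal U(P)}\mathbb E_Q V,\qquad (\mathcal T^\pi V)(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\rho(P^0_{s,a},V)\big].$$
The robust value $V^\pi$ of a stationary policy is the fixed point of $\mathcal T^\pi$. A deterministic policy $\pi^*$ attains $V^*=\max_\pi V^\pi$ [2]. A policy is $\epsilon$-optimal if $\|V^*-V^\pi\|_\infty\le\epsilon$.

We assume **data processing**: for every Markov kernel $K$ on $\mathcal S$,
$$Q\in\mathcal U(P)\quad\Longrightarrow\quad QK\in\mathcal U(PK).$$
This holds for all $f$-divergence and Rényi balls. It also holds for the CVaR set $\{Q:Q\le P/\alpha\}$.

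Let $\kappa\le2$ be an upper bound on $\sum_{s'}(\sqrt{P(s')}-\sqrt{Q(s')})^2$ over all $P$ and $Q\in\mathcal U(P)$. We take $\kappa=2d$ for KL and $\chi^2$ balls of radius $\delta$, where $d=\min\{\delta,1\}$. We take $\kappa=2(1-\alpha)$ for CVaR. Since $Q\le2P+2(\sqrt P-\sqrt Q)^2$, and symmetrically, every function $0\le X\le b$ satisfies
$$\mathbb E_QX\le2\mathbb E_PX+2\kappa b,\qquad \mathbb E_PX\le2\mathbb E_QX+2\kappa b.\tag{2}$$

### 2.1 Strong Duality

For KL sets we use the standard dual form [2, 19]:
$$\rho(P,Y)=\max_{\lambda\ge0}\big\{-\lambda\log\mathbb E_Pe^{-Y/\lambda}-\lambda\delta\big\}.\tag{3}$$
At $\lambda=0$ the objective is the minimum of $Y$ on the support of $P$. If a maximizer $\lambda$ is positive, the worst-case distribution is $Q=Ph$ with $h=e^{-Y/\lambda}/\mathbb E_Pe^{-Y/\lambda}$. Stationarity then gives (see [1, Lemma C.1])
$$\mathrm{KL}(Q\|P)=\delta,\qquad \log h=\delta-(Y-\mathbb E_QY)/\lambda.\tag{4}$$

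### 2.2 Tilted Generative Model

A query of strength $W\in[1,\infty]$ consists of a pair $(s,a)$ and finite weights $w:\mathcal S\to[1,W]$. It returns one independent draw
$$s'\sim\frac{P^0(s'|s,a)\,w(s')}{\sum_{x}P^0(x|s,a)\,w(x)}.$$
Queries may be adaptive. The ordinary generative model is the case $W=1$. By rejection sampling, a query can be simulated with at most $W$ ordinary samples in expectation. So tilting can save at most a factor of order $W$.

**Notation.** $C$ and $c$ denote large and small universal constants. The span of a function is its maximum minus its minimum. Tildes hide polylogarithmic factors in $S,A,H,1/\epsilon,1/p$ and $1/\eta$, where $\eta$ is the failure probability.

## 3 Main Results

Tilting lets us estimate the probability of any set to relative accuracy. Doing this for every next state wastes a factor of $S$. Estimating the law of the current value function afresh at each iteration wastes a factor of $H$.

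Our algorithm instead keeps a binary tree that groups next states by value. Coarse splits need high precision but remain useful for many iterations. Fine splits go stale quickly but need little precision. Below, $c_0$ is a sufficiently small universal constant.

**Algorithm 1 (Multiscale robust value iteration).** Start from $V=0$ and any deterministic policy $\pi$. For $u=H,H/2,H/4,\dots$, while $u>\epsilon$, run the following epoch. Then return $\pi$.

1. Set $U=V_0=V$, $\zeta=u/H$, $\omega=\zeta/100$, $\beta=\sqrt{H+u^2}$, $\ell_j=H2^{-j}$ and $j_0=\log_2(H/u)$. Let $J$ be the least integer above $j_0$ with $J\ell_J\le c_0\zeta$. Let $n_j$ be the largest power of two not exceeding $\max\{1,\ell_j/\zeta\}$.
2. *Coarse step.* Cut $[0,H]$ into intervals of length $u$. Their preimages under $U$ are the *cells*, which form depth $j_0$ of the tree. For each $(s,a)$, estimate the cell probabilities as in Appendix B.4 (for Theorem 3.1) or Appendix C (for Theorem 3.2).
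3. For $k=0,\dots,\lceil2H\rceil-1$:
   - For $j=j_0,\dots,J-1$ such that $n_j$ divides $k$, split each depth-$j$ node at the midpoint of the range of $V_k$ on it. For each $(s,a)$, estimate the two conditional probabilities within a factor $e^{\pm t_j}$, where $t_j=c_0\zeta/(J^2\ell_j)$.
   - For each $(s,a)$, multiply the current estimates along the tree. Put each leaf's mass on any one of its states, and call the result $\widehat P_k$. Set
   $$G_k=1+\frac{(V_k-U(s))^2}{\beta^2},\qquad g_k(s,a)=r(s,a)+\gamma\,\rho(\widehat P_k,\,V_k-\omega G_k).$$
   - Let $V_{k+1}(s)$ be $\max_ag_k(s,a)$ clipped to $[V_k(s),V_k(s)+\zeta]$. If $V_{k+1}(s)>V_k(s)$, set $\pi(s)$ to a maximizing action.
4. Set $V=V_{\lceil2H\rceil}$.

### 3.1 Sample Complexity Upper Bounds

**Theorem 3.1 (All uncertainty sets).** Let $\mathcal U$ obey data processing, and let $0<\epsilon<H$.

(a) If $p_\wedge\ge p$, then with probability at least $1-\eta$, Algorithm 1 returns an $\epsilon$-optimal policy using
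$$\widetilde{\mathcal O}\left(SA\Big(1+\frac1{pW}\Big)\Big(\frac{H^3+\kappa^2H^4}{\epsilon^2}+\frac{H^3}{\epsilon}\Big)\right)$$
queries. The hidden factor depends on $p$ only through $\log\log(e/p)$.

(b) Suppose $\{(P,Q):Q\in\mathcal U(P)\}$ is closed. Then there is $x>0$, depending only on $\mathcal U,H,\epsilon$, such that the same bound with $p=x/S$ is achievable for **every** nominal kernel. With $y=\epsilon/(4H^2)$, one may take
$$x=ye^{-1-\delta/y}\ \ (\mathrm{KL}),\qquad x=\frac{y^2}{4(1+\delta)}\ \ (\chi^2),\qquad x=\alpha y\ \ (\mathrm{CVaR}).$$

For $W\ge1/p$ the bound is at most $\widetilde{\mathcal O}(SAH^4/\epsilon^2)$ over the whole range of $\epsilon$. For weaker tilts, KL sets admit a sharper bound.

**Theorem 3.2 (KL sets at every strength).** Consider KL sets with $\delta\ge1/H$. Let $p_\wedge\ge p$, $1\le W\le1/p$ and $\epsilon\le d$. With probability at least $1-\eta$, Algorithm 1 returns an $\epsilon$-optimal policy using $\widetilde{\mathcal O}(SA\,\mathcal R_W/\epsilon^2)$ queries.

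### 3.2 Sample Complexity Lower Bounds

Let $A\ge2$. Let $N$ be the query budget of any adaptive algorithm that returns an $\epsilon$-optimal stationary policy with probability at least $7/8$ on every MDP in the class considered.

**Theorem 3.3 (Unlimited tilts).** Let $W=\infty$ and $S\ge C\sqrt H$. For $\chi^2$ and CVaR sets with $\epsilon\le cH$,
$$N\ge c\,\frac{SA(H^3+\kappa^2H^4)}{\epsilon^2}.$$
For KL sets with $\epsilon\le cH/(1+\delta)$, the same bound holds after division by $(\delta+\log H)^2$.

**Theorem 3.4 (KL sets with a floor).** Let $\delta\ge1/H$, $p\le cde^{-\delta}$ and $\Lambda=\log(1/p)$. Suppose $S\ge C\Lambda^2\sqrt{H/d}$ and $\epsilon\le cH/\Lambda^2$. On the class $p_\wedge\ge p$, for every $W\in[1,\infty]$,
$$N\ge\widetilde\Omega(SA\,\mathcal R_W/\epsilon^2).$$

**Theorem 3.5 (KL sets without a floor).** For $S\ge2$, $\delta>0$ and $\epsilon\le H/128$,
$$N\ge\frac{c\,SA}{W}\exp\Big(\frac{\delta H^2}{256\,\epsilon}\Big).$$

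### 3.3 Tightness of Upper and Lower Bounds

**Corollary 3.6.**

(a) Let $W=\infty$, $S\ge C\sqrt H$ and $\epsilon\le c$, with no probability floor. The minimax sample complexity is $\widetilde\Theta(SA(H^3+\kappa^2H^4)/\epsilon^2)$ for $\chi^2$ sets of any radius, CVaR sets of any level, and KL sets with $\delta\le\log H$.

(b) Under the conditions of Theorem 3.4 and $\epsilon\le d$, the minimax sample complexity for KL sets is $\widetilde\Theta(SA\,\mathcal R_W/\epsilon^2)$ for every $W\in[1,\infty]$.

In (a), the hidden factor is doubly logarithmic in the $\chi^2$ radius or in $1/\alpha$. For $W>1/p$ in (b), use strength $1/p$, since $p\le de^{-\delta}$ gives $\mathcal R_{1/p}\le2\mathcal R_\infty$.

**Case 1: No tilting.** At $W=1$ the rate is $de^\delta H^4+dH^3/p$. In this range, the upper bound of [1] is tight for $\delta\ge1$ and is loose by a factor $\delta^{-1/2}$ for $\delta<1$.

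**Case 2: Limited tilting.** We have $\mathcal R_W\asymp\mathcal R_\infty+\mathcal R_1/W$. The learner gains the largest possible factor, $W$, until it reaches $\mathcal R_\infty$.

**Case 3: Strong tilting.** Only $H^3+d^2H^4$ remains. Without a floor, Theorem 3.1(b) attains this rate once $\log W\ge4\delta H^2/\epsilon+\log(4eSH^2/\epsilon)$. Theorem 3.5 shows that the first term is necessary up to a constant factor.

## 4 Conclusion

The statistical price of KL robustness has two parts. The terms $de^\delta H^4$ and $dH^3/p$ pay for waiting for rare transitions, and a tilt of strength $W$ divides them by $W$. The term $d^2H^4$ reflects the sensitivity of the robust value to the nominal log-odds, and no tilt removes it. The general upper bound uses only data processing and the Hellinger radius, so one algorithm covers all $f$-divergences.

## Appendix A: Limitations

We count queries. The savings require a simulator that can be tilted directly, and they disappear if tilts are implemented by rejection sampling. Theorem 3.1 is not tight for every family; total variation, for example, can be easier [6]. The matching bounds hold only in the stated ranges. For KL sets with no floor and $\delta\gg\log H$, a gap of order $\delta^2$ remains.

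## Appendix B: Proof of Theorem 3.1

Every estimate uses fresh queries, so its guarantee holds conditionally on the past. There are $SA\cdot\mathrm{poly}(H,1/\epsilon)$ estimates. A union bound therefore costs only logarithmic factors, and we argue on the event that all estimates succeed. Constants $C$ in error bounds do not depend on $c_0$. Write $\Gamma=1+1/(pW)$ and $P=P^0_{s,a}$.

### B.1 Estimating the probability of a set

**Lemma B.1.** Let $B\subseteq\mathcal S$, $m=P(B)$ and $p,t\in(0,1]$. With $\widetilde{\mathcal O}(\Gamma/t^2)$ queries one can compute $\widehat m\ge0$ such that, with high probability, $|\widehat m-m|\le t\max\{m,p\}$. If $m=0$, then $\widehat m=0$.

*Proof.* We may assume $W\le1/p$. Put weight $w$ on $B$ and weight $1$ elsewhere. The sample lands in $B$ with probability $q=wm/(1-m+wm)\le wm$.

A test at $w$ takes logarithmically many samples and answers "high" if more than half land in $B$. With high probability, "high" implies $wm\ge1/3$ and "low" implies $wm\le2$.

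Choose $w=1$ if the test there is high, and otherwise $w=W$ if the test there is low. In the remaining case, bisect on $\log w$ until a low point $w$ and a high point at most $2w$ are found. This takes $O(1+\log\log(e/p))$ tests. In all cases $wm\le2$, and either $w=W$ or $wm\ge1/6$.

Now take $\widetilde{\mathcal O}(1/(pWt^2))$ samples at $w$. Bernstein's inequality gives
$$|\widehat q-q|\le ct\max\{q,pW\}\le ct\min\big\{1,\,6w\max\{m,p\}\big\}.$$
Let $\varphi(z)=z/(z+w(1-z))$, so that $m=\varphi(q)$. The denominator is at least $w/3$ at $q$, and hence at least $w/4$ between $q$ and $\widehat q$. There $\varphi'\le16/w$. Take $\widehat m=\varphi(\widehat q)$. ∎

If $p_\wedge\ge p$, then $m=0$ or $m\ge p$, so the error is relative. Apply the lemma to both children of a node and normalize. This estimates the conditional probabilities within a factor $e^{\pm t}$ at cost $\widetilde{\mathcal O}(\Gamma/t^2)$. Nodes of probability zero receive zero mass.

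### B.2 Convergence of one epoch

**Lemma B.2.** Suppose an epoch starts with $0\le U\le\mathcal T^\pi U$ and $V^*-U\le u$. Suppose also that, whenever $U\le V_k\le V^*$, every pair $(s,a)$ satisfies
$$\rho(P,V_k-2\omega G_k)\le\rho(\widehat P_k,V_k-\omega G_k)\le\rho(P,V_k).\tag{5}$$
Then the epoch ends with $0\le V\le\mathcal T^\pi V$ and $V^*-V\le u/2$.

*Proof.* The iterates are nondecreasing. If $V_{k+1}(s)>V_k(s)$, the right side of (5) gives $V_{k+1}(s)\le(\mathcal T^\pi V_k)(s)$ for the updated policy. Otherwise this holds by induction. Hence $V_k\le\mathcal T^\pi V_k$ throughout, and $U\le V_k\le V^\pi\le V^*$.

For progress, define
$$\underline V=V^*+\frac{4\omega}{H}(V^*)^2-18\omega H,\qquad\text{so that}\qquad V^*-0.18u\le\underline V\le V^*.$$
Fix $s$, let $a=\pi^*(s)$, and take any $Q\in\mathcal U(P)$. Put $\Delta=V^*-V^*(s)$. We have $r(s,a)+\gamma\mathbb E_QV^*\ge V^*(s)$, so $\mathbb E_Q\Delta\ge-1$. Expanding the square gives
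$$\gamma\mathbb E_Q(V^*)^2-V^*(s)^2\ge\gamma\mathbb E_Q\Delta^2-3H.$$
Also $|V_k-U(s)|\le|\Delta|+u$, so $G_k\le3+2\Delta^2/H$. Therefore
$$r(s,a)+\gamma\mathbb E_Q\underline V-\underline V(s)\ge\frac{4\gamma\omega}H\mathbb E_Q\Delta^2+6\omega\ge2\gamma\omega\,\mathbb E_QG_k.\tag{6}$$

We claim that $V_k\ge\underline V-\gamma^ku$. This holds at $k=0$. If it holds at $k$, then (5) and (6) give $g_k(s,a)\ge\underline V(s)-\gamma^{k+1}u$. The cap $V_k(s)+\zeta$ obeys the same bound, because $\zeta=(1-\gamma)u$. This proves the claim. After $\lceil2H\rceil$ steps the error is at most $(0.18+e^{-2})u\le u/2$. ∎

### B.3 The fine tree

We first show how data processing transports a worst-case distribution from one center to another.

**Lemma B.3.** Let $R,R'$ give the same mass to each block $b$ of a partition. Suppose $e^{-t_b}R\le R'\le e^{t_b}R$ on $b$, with $t_b\le1$. Let $Q$ attain $\rho(R,Y)$. Then $\rho(R',Y)-\rho(R,Y)\le\sum_be_b$, where $e_b=0$ if $R(b)=0$, and otherwise, for every constant $y_0$,
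$$e_b\le t_bQ(b)\operatorname{span}_b(Y),\tag{7}$$
$$e_b\le t_b\mathbb E_Q\big[|Y-y_0|\mathbf 1_b\big]+3t_bQ(b)\,\mathbb E_R\big[|Y-y_0|\,\big|\,b\big].\tag{8}$$

*Proof.* Let $\nu_b=R'(\cdot|b)-e^{-t_b}R(\cdot|b)$. This is a nonnegative measure of mass $1-e^{-t_b}\le t_b$, and $\nu_b\le3t_bR(\cdot|b)$. Let $K$ keep a state of $b$ in place with probability $e^{-t_b}$, and otherwise move it according to the normalization of $\nu_b$. On null blocks let $K$ be the identity.

Then $RK=R'$, so $QK\in\mathcal U(R')$. The contribution of $b$ to $\mathbb E_{QK}Y-\mathbb E_QY$ is
$$e_b=Q(b)\int(Y-y_0)\,d\nu_b-(1-e^{-t_b})\,\mathbb E_Q[(Y-y_0)\mathbf 1_b].$$
This gives (8). Taking $y_0=\min_bY$ gives (7). ∎

From now on assume $U\le V_k\le V^*\le U+u$, and let
$$Y\in\{V_k,\;V_k-\omega G_k\}.$$
In both cases $Y=\phi(V_k)$, with $\phi$ increasing and 2-Lipschitz on $[0,H]$. Let $P'$ be the distribution with the estimated cell probabilities and the true conditional law inside each cell.

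**Lemma B.4.** We have $|\rho(\widehat P_k,Y)-\rho(P',Y)|\le\omega/2$. Step 3 uses $\widetilde{\mathcal O}(\Gamma H^3/u)$ queries per pair in an epoch.

*Proof.* Since $n_{j+1}$ divides $n_j$, rebuilding one depth also rebuilds all deeper ones. Let $\sigma_j$ be the largest span of an iterate on a then-current node of depth $j$, up to time $k$. We have $\sigma_{j_0}\le2u$.

A split halves the span. Until the next rebuild, each value increases by at most $(n_j-1)\zeta\le\ell_j$. Thus $\sigma_{j+1}\le\sigma_j/2+\ell_j$, which gives $\sigma_j\le4J\ell_j$.

Starting from $P'$, replace true splits by estimated splits one depth at a time. Minimality of $J$ gives $t_j\le1/J$. By (7), applied in both directions, each depth changes $\rho(\cdot,Y)$ by at most $8J\ell_jt_j=8c_0\zeta/J$.

Collapsing each leaf to a point is performed by a kernel that stays inside leaves, and so is the reverse operation. By data processing, this changes $\rho(\cdot,Y)$ by at most $8J\ell_J\le8c_0\zeta$. The total is at most $16c_0\zeta\le\omega/2$.

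Depth $j$ has $H/\ell_j$ nodes and is rebuilt $O(u/\ell_j)$ times. Each estimate costs $\widetilde{\mathcal O}(\Gamma\ell_j^2/\zeta^2)$. The product is $\widetilde{\mathcal O}(\Gamma H^3/u)$ at each of the at most $J$ depths. ∎

It remains to design a coarse step with the following property.

> **Property (P).** For both choices of $Y$ and both orderings $(P_1,P_2)$ of $(P,P')$, some $Q$ attaining $\rho(P_2,Y)$ satisfies
> $$\rho(P_2,Y)-\rho(P_1,Y)\le\tfrac\omega2\,\mathbb E_QG_k.$$

Property (P) implies $\rho(P_1,Y)\ge\rho(P_2,Y-\frac\omega2G_k)$. With Lemma B.4 and $G_k\ge1$, this yields both sides of (5):
$$\rho(\widehat P_k,V_k-\omega G_k)\le\rho\big(P',V_k-\tfrac\omega2G_k\big)\le\rho(P,V_k),$$
$$\rho(\widehat P_k,V_k-\omega G_k)\ge\rho(P',V_k-\omega G_k)-\tfrac\omega2\ge\rho(P,V_k-2\omega G_k).$$

### B.4 The coarse step for general uncertainty sets

For $j\le j_0$, let the depth-$j$ nodes be the preimages under $U$ of the dyadic intervals of length $\ell_j$. For a node $b$ of depth $j<j_0$, let $D_b$ be the distance from its interval to $U(s)$. Estimate its split within a factor $e^{\pm t_b}$, where
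$$t_b=\min\Big\{\frac1J,\;t\Big(1+\frac{D_b}{\ell_j}\Big)\Big\},\qquad t=\frac{c_0\zeta}{J(\beta+\kappa H)}.$$
At each depth, $\sum_bt_b^{-2}\le2^jJ^2+5t^{-2}$. The cost per pair is therefore
$$\widetilde{\mathcal O}\Big(\Gamma\Big[\frac{H^3+\kappa^2H^4}{u^2}+\frac{H^3}u\Big]\Big).\tag{9}$$

To verify (P), pass from $P$ to $P'$ one depth at a time. All intermediate distributions are within a factor $e$ of one another. Let $R,R'$ be two consecutive ones, in either order. Apply Lemma B.3 with $y_0=\phi(U(s))$, and put $X=|V_k-U(s)|+u\le2H$.

- If $D_b\ge\ell_j$, then $t_b\le2tD_b/\ell_j$, $\operatorname{span}_b(Y)\le4\ell_j$, and $X\ge D_b$ on $b$. So (7) gives $e_b\le8t\,\mathbb E_Q[X\mathbf 1_b]$.
- If $D_b<\ell_j$, then $t_b\le2t$ and $|Y-y_0|\le2X$. So (8) gives $e_b\le4t\,\mathbb E_Q[X\mathbf 1_b]+12t\,Q(b)\,\mathbb E_R[X|b]$.

Apply (2) to $X$ and to its blockwise conditional mean. This gives $\sum_be_b\le40t(\mathbb E_RX+2\kappa H)$. Summing over depths,
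$$|\rho(P,Y)-\rho(P',Y)|\le CJt\,(\mathbb E_{P_2}X+\kappa H).$$
Now let $Q$ attain $\rho(P_2,Y)$. By (2) and $X\le2\beta G_k$, the right side is at most
$$CJt(\beta+\kappa H)\,\mathbb E_QG_k=Cc_0\zeta\,\mathbb E_QG_k.$$
This proves (P) for small $c_0$.

By Lemma B.2, the last epoch ends with $V^*-V^\pi\le V^*-V\le\epsilon$. Summing (9) and the cost in Lemma B.4 over epochs proves part (a). ∎

### B.5 Removing the probability floor

Let $P_x=(1-x)P+x\,\mathrm{Unif}(\mathcal S)$. Suppose $x$ satisfies
$$|\rho(P_x,V)-\rho(P,V)|\le yH\qquad\text{for all }P\text{ and }0\le V\le H.\tag{10}$$
Replacing each row by $P_x$ then changes every policy's value by at most $\epsilon/4$. So it suffices to find an $\epsilon/2$-optimal policy for the smoothed model.

Apply Lemma B.1 with $p=x/S$. The quantity $(1-x)\widehat m+x|B|/S$ estimates $P_x(B)$ with relative error $t$. These estimates are all that part (a) uses, so it applies to the smoothed model.

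For a closed family, $\rho$ is jointly continuous. Lower semicontinuity follows from closedness and compactness. For upper semicontinuity, $P_n\to P$ implies $P_n\ge(1-o(1))P$. Hence $P_n=PK_n$ for kernels that stay in place with probability $1-o(1)$, and data processing applies. Uniform continuity now gives an $x$ satisfying (10).

It remains to check the explicit values, all of which satisfy $x\le y$. Resampling uniformly with probability $x$ maps $P$ to $P_x$, so $\rho(P_x,V)\le\rho(P,V)+xH$.

Conversely, at $s'$ resample from $P$ with probability $x/(SP_x(s'))$. This maps $P_x$ to $P$, and resampling has probability $x$ under $P_x$. Let $y'$ be its probability under $Q\in\mathcal U(P_x)$. The three constraints give, respectively,
$$y'\log(y'/x)-y'\le\delta,\qquad y'\le x+\sqrt{\delta x},\qquad y'\le x/\alpha.$$
In each case $y'\le y$, so $\rho(P,V)\le\rho(P_x,V)+yH$. This proves part (b). ∎

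## Appendix C: Proof of Theorem 3.2

Only the coarse step changes. Order the $M=H/u$ cells by their intervals. A *tail* is a union of the first $i$ or the last $i$ cells.

### C.1 Concentration of tail probabilities

**Lemma C.1.** For $t\le1$, one can estimate the cell probabilities with $\widetilde{\mathcal O}(t^{-2}+\Gamma H^3/u)$ queries so that, with high probability:

1. $e^{-c_0/H}P\le P'\le e^{c_0/H}P$;
2. $|P'(B)-P(B)|\le t\big(P(B)+\sqrt{P(B)/W}\big)$ for every tail $B$.

*Proof.* Use Lemma B.1 to estimate each cell mass $P_i$ within a factor 2, and call the estimate $\widetilde P_i$. Let $\tau_i=\min\{\sum_{l\le i}\widetilde P_l,\sum_{l\ge i}\widetilde P_l\}$. With the convention $1/0=\infty$, give cell $i$ the weight
$$w_i=\min\Big\{W,\;1+\frac1{\tau_i}+\frac1{M\widetilde P_i}\Big\}.$$
Comparison with $\int_0^1\min\{W,1/z\}\,dz$ shows that $Z=\sum_iP_iw_i\le C\log(eW)$.

Draw $n$ tilted samples, and let $N_i$ be the number in cell $i$. Then $\overline P_i=ZN_i/(nw_i)$ is unbiased for $P_i$. Our estimate is $\overline P$ normalized to have mass one, which does not require knowing $Z$.

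A cell of positive mass is hit with probability at least $\min\{pW,1/(2M)\}/Z$. The Chernoff bound gives claim 1 for $n=\widetilde{\mathcal O}((M+\Gamma)H^2)$.

Let $B$ be a tail of mass $m>0$. On $B$ we have $1/w_i\le2m+1/W$. So $\overline P(B)$ is an average of variables in $[0,b]$ with mean $m$, where $b=Z(2m+1/W)\le2Z\Gamma m$. For $n=\widetilde{\mathcal O}(t^{-2}+\Gamma)$, Bernstein's inequality gives
$$|\overline P(B)-m|\le ct\big(m+\sqrt{m/W}\big).$$
This includes $B=\mathcal S$, so normalization gives claim 2. ∎

### C.2 Variance transfer

**Lemma C.2.** Let all positive masses of $R$ be at least $p/2$, and let $\operatorname{span}(Y)\le2H$. Suppose $\lambda>0$ maximizes (3) for $(R,Y)$, with worst-case distribution $Q=Rh$. Put $\sigma^2=\operatorname{Var}_Q(Y)$ and $m(z)=\min\{R(h\ge z),R(h<z)\}$. Then
$$\mathcal E:=\lambda\int_0^\infty\Big(m(z)+\sqrt{\frac{m(z)}W}\Big)dz\le C\log\frac ed\left[H\Big(d+\sqrt{\frac{de^\delta}W}\Big)+\sigma\Big(1+\sqrt{\frac d{pW}}\Big)\right].$$

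*Proof.* Let $\psi(z)=z\log z-z+1$. By (4), $\mathbb E_R\psi(h)=\delta$ and $\mathbb E_Q(\log h-\delta)^2=\sigma^2/\lambda^2$.

By (3), $\lambda\delta\le2H$. If $\lambda>2H$, then $\delta<1$ and $h\in[1/e,e]$. In that case
$$\delta\le\operatorname{Var}_R(h)\le e\,\mathbb E_Q(h-e^\delta)^2\le e^3\sigma^2/\lambda^2.$$
So in all cases
$$\lambda\sqrt{de^\delta}\le2H\sqrt{de^\delta}+C\sigma.\tag{11}$$

*The linear term.* Using $1-h\le-\log h\le|\log h-\delta|$ on $\{h\le1\}$,
$$\int_0^\infty m\le2\,\mathbb E_R(1-h)_+\le2R(h<1/e)+2e\sigma/\lambda.$$
Markov's inequality for $\psi(h)$ gives $R(h<1/e)\le Cd$. This probability vanishes if $\lambda>2H$. Hence $\lambda\int m\le C(dH+\sigma)$.

*The square-root term.* We split the integral into three ranges.

- On $[0,e^2]$, $\psi(z)\ge c(z-1)^2$. Thus $m(z)\le\min\{1,C\delta/(z-1)^2\}$, and the integral of $\sqrt m$ is at most $C\sqrt d\log(e/d)$.
- For $z\ge e^2$, $\psi(z)\ge z$. Thus $Q(h\ge e^2)\le d$ and $m(z)\le d/z$. The integral over $[e^2,e^{\delta+2}]$ is at most $C\sqrt{de^\delta}$.
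- For $z>e^{\delta+2}$, the floor gives $\sqrt{m(z)}\le\sqrt{2/p}\,R(h\ge z)$. The integral is at most $\sqrt{2/p}\,Q(h\ge e^{\delta+2})$. This probability is at most $d$. By Chebyshev's inequality it is also at most $\sigma^2/(4\lambda^2)$. It is therefore at most their geometric mean, $\sqrt d\,\sigma/(2\lambda)$.

Multiply by $\lambda/\sqrt W$ and apply (11). ∎

### C.3 Sample-complexity analysis

Run Lemma C.1 with $t=c_0\zeta/L$, where
$$L=\log\frac ed\left[H\Big(d+\sqrt{\frac{de^\delta}W}\Big)+\beta\Big(1+\sqrt{\frac d{pW}}\Big)\right].$$
We verify (P). Let $\lambda$ be a dual maximizer for $(P_2,Y)$. If $\lambda=0$, then $\rho(P_1,Y)\ge\rho(P_2,Y)$ because the supports agree.

Otherwise put $h(y)=e^{-y/\lambda}/\mathbb E_{P_2}e^{-Y/\lambda}$. Evaluating the dual objective of $P_1$ at $\lambda$ gives
$$\rho(P_2,Y)-\rho(P_1,Y)\le\lambda\log\mathbb E_{P_1}h(Y)\le\int h(y)\big[P_1(Y\le y)-P_2(Y\le y)\big]dy.\tag{12}$$
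If $\lambda\le u$, claim 1 of Lemma C.1 bounds the middle expression by $c_0\zeta$, which suffices.

Suppose $\lambda>u$. Let $\overline Y$ be $\phi$ evaluated at the left endpoint of each cell's interval, so that $0\le Y-\overline Y\le4u$. The events $\{Y\le y\}$ and $\{Y>y\}$ contain the tails $\{\overline Y\le y-4u\}$ and $\{\overline Y>y\}$, respectively. In each case the remainder lies in $\{|Y-y|\le4u\}$.

Take whichever of the two events has the smaller $P_2$-mass, which is $m(h(y))$ in the notation of Lemma C.2 with $R=P_2$. Apply claim 2 to its tail and claim 1 to the remainder:
$$|P_1(Y\le y)-P_2(Y\le y)|\le2t\Big(m(h(y))+\sqrt{m(h(y))/W}\Big)+\frac{2c_0}HP_2(|Y-y|\le4u).$$
Since $\lambda>u$, we have $\int h(y)P_2(|Y-y|\le4u)\,dy\le8e^4u$. The substitution $z=h(y)$ now bounds (12) by $2t\mathcal E+Cc_0\zeta$.

Finally, $\sigma\le2\sqrt{\mathbb E_Q(V_k-U(s))^2}\le\beta\,\mathbb E_QG_k$. Lemma C.2 gives $\mathcal E\le CL\,\mathbb E_QG_k$. So (12) is at most $Cc_0\zeta\,\mathbb E_QG_k$, which proves (P).

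An epoch costs $\widetilde{\mathcal O}(\mathcal R_W/u^2+\Gamma H^3/u)$ queries per pair. Since $W\le1/p$ and $\epsilon\le d$, we have $\Gamma H^3/\epsilon\le2dH^3/(pW\epsilon^2)$. Summing over epochs completes the proof. ∎

## Appendix D: Lower Bound Proofs

### D.1 Testing with tilted samples

Each hard family has $M$ *decision states*. At a decision state all actions share the same two successors, one good and one bad. A hidden action $a^*(s)$ has one nominal probability for the good successor, and all other actions have another. The remaining states are absorbing. Define
$$\mathrm{err}(\pi)=\frac1M\sum_s\big(1-\pi(a^*(s)|s)\big).$$

**Lemma D.1.** Suppose the two nominal log-odds differ by at most $\tau$, and $q(1-q)\le\nu$ for all $q$ between the two probabilities. If every $\epsilon$-optimal policy has $\mathrm{err}(\pi)\le1/8$, then
$$N\ge\frac{MA}{128\,\tau^2\min\{1,W\nu\}}.$$

*Proof.* A tilt shifts both log-odds by the same amount, of size at most $\log W$. The KL divergence between two Bernoulli laws is the Bregman divergence of $\log(1+e^\theta)$ at their log-odds. The second derivative of this function is $q(1-q)$, and the shift multiplies it by at most $W$. So one query contributes divergence at most $I=\tau^2\min\{1,W\nu\}/2$.

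Draw the hidden actions independently and uniformly. Fix $s$ and condition on the other hidden actions. Let $N_s$ count the queries at $s$. Stop the algorithm just before $N_s$ would exceed $n=A/(32I)$.

Compare each choice of $a^*(s)$ with the model that has no hidden action at $s$. By the chain rule and Pinsker's inequality, the average total variation distance is at most $\sqrt{nI/(2A)}=1/8$. Hence
$$\mathbb E\,\pi(a^*(s)|s)\le\frac1A+\frac18+\frac{\mathbb EN_s}n.$$
Success with probability $7/8$ gives $\mathbb E\,\mathrm{err}(\pi)\le1/4$. Averaging over $s$ yields $3/4\le5/8+N/(Mn)$. ∎

The three uncertainty families preserve supports. Let $q$ be the nominal probability of the good successor, $\theta=\operatorname{logit}q$, and $z$ its worst-case probability. Every $z\in(0,1)$ arises from some $q\in[z,1)$. Differentiating the active constraint gives
$$\frac{dz}{d\theta}=\frac{q-z}{\operatorname{logit}q-\operatorname{logit}z}\ \ (\mathrm{KL}),\qquad\frac{q(1-z)+z(1-q)}2\ \ (\chi^2),\qquad q(1-z)\ \ (\mathrm{CVaR}).\tag{13}$$

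Let $0<z\le1/2$. For $\chi^2$ we have $q\ge\delta/(1+\delta)$, and for CVaR we have $q\ge1-\alpha$. In both cases
$$dz/d\theta\ge c\max\{z,\kappa\}.\tag{14}$$
For KL, the constraint implies
$$(1-z)\log\frac1{1-q}-\log2\le\delta\le\log\frac{1-z}{1-q}.\tag{15}$$

### D.2 First hard MDP: escape to a rewarding state

As in [1], each of $S-1$ decision states has reward 0. It either stays in place or escapes to an absorbing state with reward 1. With worst-case escape probability $z$, its value is $H-(1-\gamma+\gamma z)^{-1}$. For $z\le1/H$ this has slope at least $H^2/8$.

Give the hidden action $z=z_0+\xi$ and the others $z=z_0$, where $\xi=64\epsilon/H^2$. If $\xi\le z_0\le1/(2H)$, then $\epsilon$-optimality forces $\mathrm{err}(\pi)\le1/8$.

For $\chi^2$ and CVaR take $z_0=1/(2H)$. By (14), $\tau\le C\xi/\kappa$. Lemma D.1 gives
$$N\ge c\,SA\kappa^2H^4/\epsilon^2.\tag{16}$$

For KL take $z_0=1/(2H(1+\delta))$. For $z\in[z_0,2z_0]$, (15) gives
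$$e^{-\delta-2}\le1-q\le e^{-\delta},\qquad q-z\ge d/4.$$
Hence $\operatorname{logit}q-\operatorname{logit}z\le C(\delta+\log H)$, and (13) gives $\tau\le C\xi(\delta+\log H)/d$. This proves (16) with the extra divisor $(\delta+\log H)^2$.

Under the conditions of Theorem 3.4, both nominal probabilities are at least $p$. By (2), $q\le2z+4d\le6d$, so we may take $\nu=6de^{-\delta}$. Therefore
$$N\ge\frac{c\,SA}{\epsilon^2(\delta+\log H)^2}\Big(d^2H^4+\frac{de^\delta H^4}W\Big).\tag{17}$$

### D.3 Second hard MDP: a random walk

The usual instance for the $H^3$ bound relies on a rare transition, and tilting makes it easy. We instead accumulate small errors along a random walk.

Fix integers $0<j<n$. Let $y=j/n$, choose $\bar y\ge\max\{y,1/H\}$, and set $m=n\lceil256\sqrt{H\bar y}\rceil$. The states are the integers from $-n+1$ to $m+n$, with reward $r(i)=(i+n)/(m+2n)$. States $1,\dots,m$ are decision states, and the rest are absorbing.

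The good successor of $i$ is $i+j$ and the bad successor is $i+j-n$. The worst-case bad probability is $y$ for the hidden action and $y+\xi$ for the others. If $S\ge m+2n$, disjoint copies of this chain give at least $S/6$ decision states.

**Lemma D.2.** Let $\xi=C\epsilon\sqrt{\bar y}/H^{3/2}$, and suppose $H\xi^2\le c\,y(1-y)$. Then every $\epsilon$-optimal policy has $\mathrm{err}(\pi)\le1/8$.

*Proof.* The hidden action has zero worst-case drift, so $V^*=Hr$ solves the robust Bellman equation. Every other action has Bellman loss $\gamma\xi nH/(m+2n)$.

Fix $\pi$ and let the adversary use the stated worst-case probabilities. Then $V^*-V^\pi$ is at least the expected discounted sum of these losses. Start from a uniform decision state, and consider the first $\lfloor H\rfloor$ steps.

Compare this chain with the one that always uses bad probability $y$. The KL divergence between the path laws is at most $H\xi^2/(y(1-y))$. Their total variation distance is therefore at most $1/64$.

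By Doob's $L^2$ inequality, the reference walk leaves $\{1,\dots,m\}$ with probability at most $4n\sqrt{H\bar y}/m\le1/64$. Without absorption, its position modulo $m$ is uniform at all times. So at each of these steps, $\pi$ takes a wrong action with probability at least $\mathrm{err}(\pi)-1/32$.

Since $\sum_{k<\lfloor H\rfloor}\gamma^k\ge H/3$, the average value loss is at least
$$\frac{\gamma\xi nH^2}{3(m+2n)}\Big(\mathrm{err}(\pi)-\frac1{32}\Big).$$
The prefactor is at least $c\,\xi H^{3/2}/\sqrt{\bar y}$, which exceeds $11\epsilon$ for large $C$. ∎

**Proof of Theorem 3.3.** Take $n=2$, $j=1$ and $\bar y=1/2$, so that $z\in[1/4,1/2]$. Then $dz/d\theta\ge c$. For $\chi^2$ and CVaR this is (14). For KL with $\delta\le1$, (15) gives $1-q\ge e^{-4}$, and the claim follows from (13) and the mean value theorem.

Lemmas D.1 and D.2 give
$$N\ge c\,SAH^3/\epsilon^2.\tag{18}$$
Combine this with Section D.2. For KL with $\delta>1$, Section D.2 alone suffices, since $\kappa^2H^4\ge H^3$. ∎

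### D.4 Proof of Theorem 3.4

For $\delta\le1$, the instance behind (18) has nominal probabilities at least $e^{-4}\ge p$. By (17) and (18), only the term $dH^3/(pW)$ remains.

For a nominal bad probability $x\in[p,4p]$, let $y(x)>x$ solve $\mathrm{KL}(y\|x)=\delta$. It exists because $\log(1/x)\ge\delta+2$. We need three estimates.

- Convexity gives $\delta\le\frac{y-x}{1-x}\log\frac1x$, so $y-x\ge\delta/(2\Lambda)$.
- The bound $\delta\ge y\log(1/x)-\log2$ gives $1-y\ge1/\Lambda$.
- The bound $\delta\ge y\log(y/x)-y$ gives $y\le\max\{e^2x,\delta\}$, so $y\le d$.

Thus $y(1-y)\ge d/(4\Lambda)$ and $\operatorname{logit}y-\operatorname{logit}x\le2\Lambda$. By (13), the derivative of $y$ with respect to $\operatorname{logit}x$ is at least $d/(4\Lambda^2)$.

Let $n=\lceil6\Lambda^2/d\rceil$. The interval $y([p,2p])$ has length at least $1/n$, so it contains some $j/n$. Use the random walk with these $j,n$ and with $\bar y=d$. One copy has at most $C\Lambda^2\sqrt{H/d}$ states.

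The assumption $\epsilon\le cH/\Lambda^2$ ensures the hypothesis of Lemma D.2. Together with $dH\ge1$, it also gives $4\Lambda^2\xi/d\le\log2$. So the other actions have nominal bad probability in $[p,4p]$, and
$$\tau\le\frac{4\Lambda^2\xi}{d}=\frac{C\Lambda^2\epsilon}{\sqrt d\,H^{3/2}},\qquad\nu\le4p.$$
Lemma D.1 yields $N\ge c\,SA\,dH^3/(\Lambda^4pW\epsilon^2)$. Since $\delta\le\Lambda$, all omitted factors are logarithmic. ∎

### D.5 Proof of Theorem 3.5

Each of $S-1$ decision states has reward 1. It either stays in place or falls to an absorbing state with reward 0. With worst-case fall probability $y$, its value is $(1-\gamma+\gamma y)^{-1}$.

Give the hidden action $y=\xi$ and the others $y=2\xi$, where $\xi=64\epsilon/H^2\le1/(2H)$. As in Section D.2, $\epsilon$-optimality forces $\mathrm{err}(\pi)\le1/8$.

The nominal fall probability $x$ satisfies $y\log(y/x)-y\le\delta\le y\log(y/x)$. Equivalently,
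$$ye^{-1-\delta/y}\le x\le ye^{-\delta/y}.$$
So we may take $\nu=2\xi e^{-\delta/(2\xi)}$ and $\tau=\delta/\xi+\log(e/\xi)$. These satisfy $\tau^2\nu\le Ce^{-\delta/(4\xi)}$. Lemma D.1 gives $N\ge c\,SA\,W^{-1}e^{\delta/(4\xi)}$, which is the claim. ∎
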